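\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newcommand{\real}{\mathbb{R}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title{On a short proof of the stability and cost bounds for
receding-horizon control under replay attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Zhu and Mart\'{\i}nez on
receding-horizon control of a constrained discrete-time linear system
whose control packets may be replayed at most $S$ times in a row. Let
the horizon exceed $S$, and let the initial state lie in a Lyapunov
ellipsoid on which a stabilizing linear feedback meets the constraints.
We bound the optimal cost along the closed loop by a geometric sequence
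whose ratio is the geometric mean of $S+1$ explicit factors.
Exponential stability, the infinite-horizon cost bound and asymptotic
stability all follow under their original horizon conditions, with no
case analysis. One eigenvalue ratio in the original constants has to be
corrected. We show that its printed forms make the theorem false in
general, and that our proof covers them when the weight in the Lyapunov
equation is a multiple of the identity.
\end{abstract}

\section{Introduction}

When a feedback loop is closed over a network, an adversary may replace
fresh commands with recorded ones. Time stamps expose the substitution,
but the actuator is still left without a current input.
Receding-horizon control offers a remedy: each packet carries a whole
plan, and the actuator follows the last authentic plan until another
one arrives.

Zhu and Mart\'{\i}nez~\cite{ZM} analyzed this remedy for a constrained
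linear plant. Their main theorem gives one condition on the horizon for
exponential stability with an explicit cost bound, and a second
condition for asymptotic stability. Our aim is to derive the whole
theorem from a single estimate.

\emph{Literature review.} The detection of replay attacks is the
subject of~\cite{MS}. Once detected, a replayed packet amounts to a
lost one. Buffered predictive control under bounded packet loss is
treated in~\cite{QN} with a stabilizing terminal cost, and
in~\cite{GPW,GPSW} without one. These papers use the optimal cost as a
Lyapunov function at the successful transmissions. The
paper~\cite{GPSW} obtains its constants, which differ from those
of~\cite{ZM}, by solving a linear program, and it handles the instants
between transmissions by a separate estimate.

A second line of work compares the optimal costs of consecutive
horizons. Building on relaxed dynamic programming~\cite{LR}, Gr\"une
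and Rantzer~\cite{GR} bound their ratio by induction on the horizon, in
a setting without packet loss. The recent paper~\cite{KMST} studies
conditions under which lengthening the horizon does not increase the
cost, a property that the controller of~\cite{ZM} lacks in general. The
only proof we know of the theorem of~\cite{ZM}, with its rate and
thresholds, is the original one. It uses six lemmas, four cases for
exponential stability, and four more cases and a subsequence argument
for asymptotic stability.

\emph{Contributions.} We prove the theorem, under its original
assumptions, with two short lemmas and one chain of inequalities. We
borrow the induction of~\cite{GR} and the return to the last successful
transmission from~\cite{GPW,GPSW}. What we add is the observation that
one geometric mean bounds the rate at \emph{every} instant, and that
each of the two horizon conditions of~\cite{ZM} forces this mean below
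one. The second part of the theorem therefore needs no proof of its
own, and its conclusion improves to exponential stability. We use a
corrected value of the constant $\lambda$ of~\cite{ZM};
Section~\ref{sec:lambda} shows that a correction is unavoidable. The
two proofs are compared at the start of Section~\ref{sec:proofs}.

\section{Attack-resilient receding-horizon control}

The model and the control law are those of~\cite{ZM}. All references to
its statements and formulas are to the arXiv version.

\subsection{The controlled system}

The plant is
\begin{equation}
x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in X\subseteq\real^n,\quad
u(k)\in U\subseteq\real^m,\label{eq:plant}
\end{equation}
where $X$ and $U$ contain the origin. Write $\|x\|_R^2=x^TRx$. The
running cost is $L(x,u)\triangleq\|x\|_P^2+\|u\|_Q^2$, with $P$ and $Q$
symmetric and positive definite. The infinite-horizon cost is
$\sum_{k\ge0}L(x(k),u(k))$.

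\begin{assumption}\textbf{(Stabilizability)}\label{as:stab}
There is a matrix $K$ such that $\bar A\triangleq A+BK$ has spectral
radius less than one.
\end{assumption}

We fix such a $K$ and call $u=Kx$ the auxiliary controller.

\begin{assumption}\textbf{(Constraint sets)}\label{as:sets}
$X$ and $U$ are convex, and $KX\subseteq U$.
\end{assumption}

\subsection{The loop with the replay attacker}

At each time the attacker either lets the operator's packet through or
substitutes an old one, and the actuator detects every substitution.
Put $s(k)=0$ if the packet of time $k$ is delivered, and
$s(k)=s(k-1)+1$ otherwise. Initially $s(-1)=s(0)=0$.

\begin{assumption}\textbf{(Bounded runs of attacks)}\label{as:runs}
For some integer $S\ge1$, we have $s(k)\le S$ at all times.
\end{assumption}

\subsection{The control law and its guarantees}

Fix a symmetric $\bar Q>0$, let $\bar P$ solve
\begin{equation}
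\bar A^T\bar P\bar A-\bar P=-\bar Q,\label{eq:lyap}
\end{equation}
and put $W(x)\triangleq\|x\|_{\bar P}^2$. The law requires a constant
$c>0$ with $X_0\triangleq\{x: W(x)\le c\}\subseteq X$. For $h\ge0$, the
\emph{$h$-QP at $x\in X_0$} is
\begin{align*}
V_h(x)\triangleq\min_{u_0,\dots,u_{h-1}}\ &
\sum_{i=0}^{h-1}L(x_i,u_i)+\|x_h\|_P^2\\
\text{s.t. }\ & x_0=x,\quad x_{i+1}=Ax_i+Bu_i\in X_0,\quad u_i\in U
\quad(0\le i<h).
\end{align*}
In particular $V_0(x)=\|x\|_P^2$. We call an input sequence a
\emph{plan}. As in~\cite{ZM}, the minima are taken to be attained,
which is automatic when $U$ is closed.

The \textbf{attack-resilient receding-horizon control law} (AR-RHC)
with horizon $N\ge S+1$ performs two steps at each time $k$.
\begin{enumerate}
\item The operator sends an optimal plan
$[u(k|k),\dots,u(k+N-1|k)]$ of the $N$-QP at $x(k)$.
\item The actuator stores this plan if it is delivered, and applies
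$u(k)=u(k\,|\,k-s(k))$.
\end{enumerate}

\begin{table}[ht]
\caption{Constants of the analysis}\label{tab}
\centering
\renewcommand{\arraystretch}{2}
\begin{tabular}{|l|l|}
\hline
$\lambda\triangleq1-\lmin(\bar Q)/\lmax(\bar P)$
 & corrected; see Section~\ref{sec:lambda}\\ \hline
$\phi_h\triangleq
\dfrac{\lmax(\bar P)\,\lmax(P+K^TQK)}{\lmin(\bar P)}
\sum_{i=0}^{h}\lambda^i$
 & for $0\le h\le\infty$\\ \hline
$\chi_h\triangleq1-\lmin(P)/\phi_h$
 & with $\chi\triangleq\chi_\infty$\\ \hline
$\psi\triangleq\lmax(K^TQK+\bar A^TP\bar A)/\lmin(P)$
 & relative cost of one auxiliary step\\ \hline
$\alpha_h\triangleq\psi\,\chi_1\cdots\chi_h$
 & with $\alpha_0=\psi$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} lists the constants. Since $0<\bar Q\le\bar P$, we have
$\lambda\in[0,1)$. Since $\lmin(P)\le\phi_h\le\phi_\infty$, we have
$0\le\chi_h\le\chi<1$. Hence $\alpha_h$ is nonnegative, is
nonincreasing in $h$, and tends to zero. The two rates of~\cite{ZM} are
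\begin{align*}
\gamma_{N,S}&\triangleq\chi\max\Big\{1+\alpha_{N-S-1},\
(1+\alpha_{N-1})\prod_{\ell=N-S}^{N-1}(1+\alpha_\ell)\Big\},\\
\hat\gamma_{N,S}&\triangleq\chi^2(1+\alpha_{N-1})(1+\alpha_{N-2})
\Big(\max_{1\le s\le S}\prod_{\ell=2}^{s}\chi(1+\alpha_{N-\ell-1})\Big)
\prod_{\ell=N-S}^{N-1}(1+\alpha_\ell).
\end{align*}
Both are below one for large $N$. The threshold $N^*(S)$ (resp.\
$\hat N^*(S)$) is the least integer, not below $S$, from which on
$\gamma_{N,S}<1$ (resp.\ $\hat\gamma_{N,S}<1$). We work with the
geometric mean
\begin{equation}
\theta\triangleq(a_1a_2\cdots a_{S+1})^{1/(S+1)},\qquad
a_i\triangleq\chi(1+\alpha_{N-i}).\label{eq:theta}
\end{equation}
Items 1) and 2) below make up Theorem~2.1 of~\cite{ZM}. The proof is in
Section~\ref{sec:proofs}.

\begin{theorem}\textbf{(Stability and infinite-horizon cost)}
\label{thm}
Suppose that Assumptions~\ref{as:stab}--\ref{as:runs} hold, that
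$N\ge S+1$ and that $x(0)\in X_0$. Take the constants from
Table~\ref{tab}. Then AR-RHC remains feasible, and for all $k\ge0$ we
have $x(k)\in X_0$ and
\begin{equation}
V_h(x(k))\le\theta^kV_N(x(0))\qquad
\text{for } h\in\{N,\ N-s(k-1),\ N-s(k)\}.\label{eq:main}
\end{equation}
If $\theta<1$, the closed loop is exponentially stable from $X_0$, and
its infinite-horizon cost is at most $V_N(x(0))/(1-\theta)$. In
particular:
\begin{enumerate}
\item \textbf{(Exponential stability)} If $N\ge N^*(S)+1$, the closed
loop is exponentially stable from $X_0$ with
$V_{N-s(k-1)}(x(k))\le\gamma_{N,S}^kV_N(x(0))$, and its
infinite-horizon cost is at most $V_N(x(0))/(1-\gamma_{N,S})$.
\item \textbf{(Asymptotic stability)} If $N\ge\hat N^*(S)+1$, the
closed loop is asymptotically stable from $X_0$, and in fact
exponentially stable.
\end{enumerate}
\end{theorem}

\section{Discussion}

Nothing in this section is needed for the proof of Theorem~\ref{thm}.

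\subsection{The constant $\lambda$}\label{sec:lambda}

The paper~\cite{ZM} prints two different values of $\lambda$, the first
in its Table~I and the second in the proof of its Lemma~5.3:
\[
\lambda'=1-\frac{\lmax(\bar Q)}{\lmin(\bar P)},\qquad
\lambda''=1-\frac{\lmax(\bar Q)}{\lmax(\bar P)}.
\]
That proof needs $W(\bar Ax)\le\lambda W(x)$, and the computation given
there yields the value in our Table~\ref{tab}.

\emph{The printed values are covered when $\bar Q=qI$.} This includes
the choice $\bar Q=I$ made in the example of~\cite{ZM}. Our proof works
for any $\lambda\in[0,1)$ for which the bound of Lemma~\ref{lem:aux}
holds, and so for any such $\lambda$ satisfying~\eqref{eq:sum}. If
$\bar Q=qI$, then $\lambda''$ equals our value. Moreover
$\lambda'\in[0,1)$ and $W(\bar Ax)=W(x)-q\|x\|^2\ge\lambda'W(x)$, so
\[
q\sum_{i=0}^h\|\bar A^ix\|^2=W(x)-W(\bar A^{h+1}x)
\le\big(1-(\lambda')^{h+1}\big)\lmax(\bar P)\|x\|^2.
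\]
Dividing by $q=(1-\lambda')\lmin(\bar P)$ gives~\eqref{eq:sum} for
$\lambda'$.

\emph{For general $\bar Q$, either printed value makes both items
false.} For $0<\varepsilon<1/2$, take $X=\real^2$, $U=\real$, $P=I$,
$Q=c=S=1$ and
\[
A=\begin{bmatrix}1/2&0\\0&1+\varepsilon\end{bmatrix},\quad
B=\begin{bmatrix}0\\ \varepsilon\end{bmatrix},\quad
K=\begin{bmatrix}0&-2\end{bmatrix},\quad
\bar Q=\begin{bmatrix}3/4&0\\0&2\varepsilon-\varepsilon^2\end{bmatrix}.
\]
Then $\bar P=I$ and $\lambda'=\lambda''=1/4$. This value gives
$\chi=17/20$ and $\alpha_h\le5\chi^h$, so a single $N$ meets both
horizon conditions for all $\varepsilon$. Fix it. The implied constants
below depend only on $N$.

At a state $(0,z)$ with $0<|z|\le2^{-N}$, the zero plan is feasible and
costs $(N+1+O(\varepsilon))z^2$. The optimal inputs are therefore
$O(|z|)$, and the predicted states are $(0,z+O(\varepsilon|z|))$. These
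states alone cost at least $(N+1-O(\varepsilon))z^2$, so the optimal
inputs are in fact $O(\sqrt\varepsilon\,|z|)$. Without attacks, one
step of AR-RHC thus multiplies $z$ by
$1+\varepsilon+O(\varepsilon^{3/2})$. For small $\varepsilon$ this
factor exceeds $1+\varepsilon/2$, and the origin is unstable.

\subsection{An explicit sufficient horizon}

We have $\theta\le a_{S+1}\le\chi+\psi\chi^{N-S}$. In the setting of
Theorem~\ref{thm}, exponential stability therefore holds as soon as
\[
\psi\chi^{N-S}<1-\chi.
\]
The margin $N-S$ required here does not depend on $S$. By comparison,
the explicit bound $\Pi_E(S)$ for exponential stability
in~\cite[Section III-B]{ZM} exceeds $S$ by an amount of order $\ln S$.

\section{Conclusions}

With the constant $\lambda$ corrected, both parts of the theorem of Zhu
and Mart\'{\i}nez follow from the single estimate~\eqref{eq:main}. Each
of their horizon conditions forces the geometric
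mean~\eqref{eq:theta} below one, and so each gives exponential
stability from $X_0$ and a bound on the infinite-horizon cost.

\section{Appendix: Technical proofs}\label{sec:proofs}

This section proves Theorem~\ref{thm} without invoking any outside
result. Lemma~\ref{lem:aux} is the standard estimate also found in
Lemmas~5.1--5.3 of~\cite{ZM}. The inequalities of
Lemma~\ref{lem:step} appear in Lemma~5.5 of~\cite{ZM} and its proof.
We derive the second of them by the induction of~\cite{GR}, which
avoids estimating the terminal state of a plan. The monotonicity and
decrease lemmas of~\cite{ZM} (Lemmas~5.4 and~5.6) are not used. Its
eight cases and its subsequence argument are replaced by the
chain~\eqref{eq:chain}.

We first bound $V_h$ by the cost of the auxiliary controller.

\begin{lemma}\textbf{(The auxiliary plan)}\label{lem:aux}
For $x\in X_0$ and $h\ge0$, the plan $u_i=K\bar A^ix$ is feasible for
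the $h$-QP at $x$, and $V_h(x)\le\phi_h\|x\|^2$.
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:lyap},
$W(\bar Ay)=W(y)-\|y\|_{\bar Q}^2\le\lambda W(y)$ for all $y$. Hence
the states $\bar A^ix$ stay in $X_0\subseteq X$, the inputs lie in $U$
by Assumption~\ref{as:sets}, and
\begin{equation}
\sum_{i=0}^h\|\bar A^ix\|^2\le
\frac{\lmax(\bar P)}{\lmin(\bar P)}\sum_{i=0}^h\lambda^i\,\|x\|^2.
\label{eq:sum}
\end{equation}
The plan costs at most $\lmax(P+K^TQK)$ times the left-hand side.
\end{IEEEproof}

The next lemma gives the gain from executing one stage of a plan and
the price of adding one stage to the horizon. It uses the principle of
optimality: every tail of an optimal plan is optimal, since a cheaper
tail could be substituted for it.

\begin{lemma}\textbf{(Executing and adding a stage)}\label{lem:step}
Let $x\in X_0$.
\begin{enumerate}
\item[(a)] If $h\ge1$ and $u$ is the first input of an optimal plan of
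the $h$-QP at $x$, then $x^+=Ax+Bu$ satisfies
$V_{h-1}(x^+)\le\chi_hV_h(x)$.
\item[(b)] For every $h\ge0$, we have
$V_{h+1}(x)\le(1+\alpha_h)V_h(x)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) We have $V_h(x)=L(x,u)+V_{h-1}(x^+)$, and Lemma~\ref{lem:aux} gives
$L(x,u)\ge\lmin(P)\|x\|^2\ge(1-\chi_h)V_h(x)$.

(b) We use induction on $h$, for all $x\in X_0$ at once. The input $Kx$
gives
\[
V_1(x)\le\|x\|_P^2+\|Kx\|_Q^2+\|\bar Ax\|_P^2\le(1+\psi)V_0(x).
\]
For $h\ge1$, take $u$ and $x^+\in X_0$ as in (a). Following $u$ by an
optimal plan of length $h$, and then using the induction hypothesis
and~(a), we get
\[
V_{h+1}(x)\le L(x,u)+V_h(x^+)
\le V_h(x)+\alpha_{h-1}V_{h-1}(x^+)
\le(1+\alpha_{h-1}\chi_h)V_h(x).
\]
Finally, $\alpha_{h-1}\chi_h=\alpha_h$.
\end{IEEEproof}

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm}:}

\begin{IEEEproof}
Since $\alpha_h$ is nonincreasing, $a_1\le\dots\le a_{S+1}$. The
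geometric mean of the first $j$ of these numbers is therefore at most
$\theta$; that is, $a_1\cdots a_j\le\theta^j$ for $1\le j\le S+1$.

We prove $x(k)\in X_0$ and~\eqref{eq:main} by strong induction on $k$;
feasibility then follows from Lemma~\ref{lem:aux}. Both claims hold at
$k=0$, where the three values of $h$ equal $N$. For $k\ge1$, put
$j=s(k-1)+1$, so that $j\le S+1\le N$. The last delivery before time
$k$ took place at time $k-j$. Thus $x(k)$ is reached from $x(k-j)$ by
the first $j$ inputs of an optimal plan of the $N$-QP, and it lies in
$X_0$. Since $s(k)\in\{0,j\}$, each $h$ in~\eqref{eq:main} lies between
$N-j$ and $N$. Apply Lemma~\ref{lem:step}(b) at most $j$ times, and
then Lemma~\ref{lem:step}(a) exactly $j$ times along that plan:
\begin{equation}
V_h(x(k))\le\prod_{i=1}^{j}(1+\alpha_{N-i})\,V_{N-j}(x(k))
\le a_1\cdots a_j\,V_N(x(k-j))
\le\theta^j\,\theta^{k-j}V_N(x(0)).\label{eq:chain}
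\end{equation}
The last step uses the induction hypothesis with $h=N$. This
proves~\eqref{eq:main}.

The input $u(k)$ begins a tail of length $N-s(k)\ge1$ of an optimal
plan. Hence
\[
\lmin(P)\|x(k)\|^2\le L(x(k),u(k))\le V_{N-s(k)}(x(k))
\le\theta^kV_N(x(0))\le\theta^k\phi_N\|x(0)\|^2.
\]
For $\theta<1$ this is exponential stability, and summing over $k$
gives the cost bound.

It remains to compare the rates. The first entry of the maximum in
$\gamma_{N,S}$, and the choice $s=S$ in $\hat\gamma_{N,S}$, give
\[
\gamma_{N,S}\ge a_{S+1}\ge\theta,\qquad
\hat\gamma_{N,S}\ge a_1a_2\prod_{\ell=2}^{S}a_{\ell+1}=\theta^{S+1}.
\]
The hypothesis of item~1) thus yields $\theta\le\gamma_{N,S}<1$, and
that of item~2) yields $\theta<1$. Both items follow.
\end{IEEEproof}

\end{document}
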